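# Popoviciu's inequality for every coefficient of a centred polynomial with real zeros

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f(x)=x^n+a_2x^{n-2}+\dots+a_n$ have all its zeros in a real interval of length $s$. We find the best upper and lower bounds for each $a_k$ in terms of $n$, $k$ and $s$. They imply $|a_k|\le\binom{n/2}{k/2}(s/2)^k$, which is sharp when $n$ and $k$ are even. More generally, the value of any derivative of $f$ at any complex point lies in the convex hull of the corresponding values for $n$ explicit polynomials with at most two distinct zeros. Applications to the spread of a matrix with real eigenvalues are given.

**AMS classification** 60E15, 26C10, 15A42

## 1. Introduction

Let $x_1,\dots,x_n$ be real numbers in $[m,M]$, where $n\ge2$ and $m<M$. Write $\bar x$ for their mean and $y_i=x_i-\bar x$ for their deviations. The central moments and the elementary symmetric functions of the deviations are
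$$m_r=\frac1n\sum_{i=1}^n y_i^r,\qquad e_k=\sum_{i_1<\dots<i_k}y_{i_1}\cdots y_{i_k}.\tag{1.1}$$
The number $e_k/\binom nk$ is the expected product of the deviations in $k$ draws without replacement. Also, $a_k=(-1)^ke_k$ is the coefficient of $x^{n-k}$ in $\prod(x-y_i)$. Newton's identities give
$$e_2=-\frac n2m_2,\qquad e_3=\frac n3m_3,\qquad e_4=\frac n8\left(nm_2^2-2m_4\right).\tag{1.2}$$

Popoviciu [9] proved that
$$m_2\le\frac{(M-m)^2}{4}.\tag{1.3}$$
Sharma, Kumar, Saini and Kapoor [10] obtained the analogues
$$|m_3|\le\frac{(M-m)^3}{6\sqrt3},\qquad m_4\le\frac{(M-m)^4}{12},\tag{1.4}$$
and the best constant for $m_4$ for each $n$ is given in [11]. These two papers deduce lower bounds for the spread of a matrix. They also bound the span of a polynomial with real zeros in terms of $a_2$, $a_3$ and $a_4$.

By (1.2), the bounds for $m_2$ and $m_3$ are bounds for $a_2$ and $a_3$. We ask the same question for the remaining coefficients: *how large and how small can $e_k$ be when $M-m$ is given?*

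For $k\ge4$, $e_k$ is not linear in the moments. A theorem of Hoeffding [6] reduces the problem to data taking the values $m$, $M$ and one intermediate value. It leaves that value and all three multiplicities undetermined.

Bounds for $e_k$ in terms of the variance have received more attention; see Gopalan and Yehudayoff [4] and Tao [12]. Han and Niles-Weed [5] use two-valued data and a contour integral to prove that
$$|e_k|\le\sqrt{10\binom nk}\;m_2^{k/2}.\tag{1.5}$$
For $k=4$ one has $|e_4|\le n(n-2)m_2^2/8$, even for complex data [1, Proposition 6.2].

We show that Hoeffding's intermediate value can be dispensed with. This holds for the polar form, evaluated at the deviations, of any polynomial whose second derivative has all its zeros in the closed upper half-plane or all in the closed lower one (Theorem 2.3). The exact bounds for every $e_k$ follow (Corollaries 2.4–2.5). We then prove, for $2\le k\le n$, that
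$$|e_k|\le\binom{n/2}{k/2}\left(\frac{M-m}{2}\right)^k,\tag{1.6}$$
and determine the cases of equality (Theorem 2.7). Here the binomial coefficient is defined by the gamma function.

For $k=2$, (1.6) is (1.3). The cases $k=4$ and $k=n$ follow from (1.3), using [1] and the arithmetic–geometric mean inequality respectively. In general, (1.6) becomes false if $(M-m)/2$ is replaced by $\sqrt{m_2}$ (Example 3). By Stirling's formula,
$$\binom{n/2}{k/2}\sim\left(\frac{2n}{\pi k(n-k)}\right)^{1/4}\sqrt{\binom nk}\qquad(k,\ n-k\to\infty),$$
so (1.6) improves the combination of (1.3) and (1.5) by an unbounded factor. Consequences for matrices (Theorems 3.1–3.2) and for polynomials and their derivatives (Theorems 4.1–4.2) are given in the last two sections.

## 2. Main results

The *polar form* of $g(t)=\sum_{k=0}^nc_kt^k$ is
$$G(y_1,\dots,y_n)=\sum_{k=0}^nc_k\binom nk^{-1}e_k(y_1,\dots,y_n).\tag{2.1}$$
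It is the only symmetric polynomial that is affine in each variable and satisfies $G(t,\dots,t)=g(t)$. Subscripts on $F$, $G$ and $H$ below denote partial derivatives. For $i\ne j$, symmetry gives
$$G_i-G_j=(y_j-y_i)G_{ij}.\tag{2.2}$$
This identity may be differentiated in the other variables.

Call a real polynomial $g$ of degree at most $n$ *admissible* if $g''$ is zero or has only real zeros. Call it *strictly admissible* if $g''$ has degree $n-2$ and simple real zeros. Every admissible polynomial is a limit of strictly admissible ones. This is clear if $g''=0$. Otherwise, multiply $g''$ by factors $1+\varepsilon t$ to reach degree $n-2$, and then separate its zeros.

We first need a form of the Rayleigh inequality for stable polynomials [2]. The proof is Laguerre's argument with polar derivatives.

**Lemma 2.1.** *Let $g$ be admissible and let $i,j,k,l$ be distinct. At every real point,*
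$$G_{ijk}G_{ijl}\ge G_{ij}G_{ijkl}.\tag{2.3}$$
*The inequality is strict if $g$ is strictly admissible.*

**Proof.** It suffices to treat the strict case. Put $N=n-2$. By (2.1), $G_{ij}$ is the polar form of $h=g''/(n(n-1))$ in the other $N$ variables. The binary form $Z^Nh(X/Z)$ is a product of pairwise non-proportional real linear forms.

A non-zero real directional derivative preserves this property. Indeed, after a linear change of coordinates the derivative is $\partial_X$. On the line $Z=1$, the property says that a form of degree $N$ is a polynomial of degree $N$ or $N-1$ with simple real zeros. Rolle's theorem now applies.

Fixing one variable of a polar form at the value $y$ corresponds to applying $N^{-1}(y\partial_X+\partial_Z)$ to the binary form. Fix, one after another, all the variables except $y_k$ and $y_l$, and write
$$G_{ij}=A+B(y_k+y_l)+Cy_ky_l .$$
Then $AZ^2+2BXZ+CX^2$ has two non-proportional real factors. Hence
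$$G_{ijk}G_{ijl}-G_{ij}G_{ijkl}=B^2-AC>0.\qquad\blacksquare$$

Now put
$$F(x)=G(x_1-\bar x,\dots,x_n-\bar x).\tag{2.4}$$

**Lemma 2.2.** *Let $g$ be admissible, and let $F$ attain its maximum over $[0,1]^n$ at a point $x$ with $\nabla F(x)\ne0$. Then every $x_i$ is $0$ or $1$.*

**Proof.** All derivatives of $G$ are evaluated at the deviations of $x$. We have $F_i=G_i-\frac1n\sum_lG_l$, so $\sum F_i=0$. There are therefore indices $\alpha,\beta$ with $F_\alpha>0>F_\beta$, and maximality forces $x_\alpha=1$ and $x_\beta=0$. Let $a$ and $b$ be the numbers of coordinates equal to $1$ and $0$ respectively.

Suppose that some coordinate, say $x_n=c$, lies in $(0,1)$. Put
$$u=1-c,\qquad H=-G_n,\qquad P=H_\alpha,\qquad Q=H_\beta .$$
Since $F_n=0$, (2.2) gives $F_i=G_i-G_n=(x_i-c)H_i$ for $i<n$. Also, $F_i=0$ whenever $0<x_i<1$. It follows that
$$P>0,\qquad Q>0,\qquad auP=bcQ.\tag{2.5}$$

Let $l\notin\{\alpha,\beta,n\}$. From (2.2),
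$$H_{\alpha\beta}=Q-P,\qquad H_{\alpha\beta l}=H_{\beta l}-H_{\alpha l}.$$
Lemma 2.1 gives $H_{\alpha\beta}H_{\alpha l}\ge H_\alpha H_{\alpha\beta l}$, which simplifies to
$$QH_{\alpha l}\ge PH_{\beta l}.\tag{2.6}$$

We first show that $x_n$ is the only coordinate in $(0,1)$. Suppose $x_l$ is another. Along the variation $(x_l+\varepsilon,\,x_n-\varepsilon)$, which is the one used in [6], the second derivative of $F$ is $2H_l$. Thus $H_l\le0$. By (2.2),
$$(1-x_l)H_{\alpha l}=H_l-P<0,\qquad x_lH_{\beta l}=Q-H_l>0 .$$
This contradicts (2.6). Hence $a+b=n-1$.

Next we vary $x_n$ alone. In the following sums, $i$ and $j$ range from $1$ to $n-1$. Differentiating (2.4) twice gives
$$n^2F_{nn}=-2(n-1)\sum_iG_{in}+\sum_{i\ne j}G_{ij}.$$
By (2.2), $G_{ij}=-H_i+(x_j-c)H_{ij}$. Therefore
$$n^2F_{nn}=n(aP+bQ)+T,\qquad T=\sum_{i\ne j}(x_j-c)H_{ij}.\tag{2.7}$$
Let $\alpha'$ and $\beta'$ denote further indices with $x_{\alpha'}=1$ and $x_{\beta'}=0$. Then
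$$T=a(a-1)uH_{\alpha\alpha'}+ab(u-c)(Q-P)-b(b-1)cH_{\beta\beta'},$$
where the first term is absent if $a=1$ and the last if $b=1$. Taking $l=\alpha'$ and $l=\beta'$ in (2.6), we get
$$H_{\alpha\alpha'}\ge\frac PQ(Q-P),\qquad H_{\beta\beta'}\le\frac QP(Q-P).$$
By (2.5), $Q/P=au/(bc)$. Hence
$$T\ge(Q-P)\big[(a-1)bc+ab(u-c)-(b-1)au\big]=(Q-P)(au-bc)\ge0 .$$
Now (2.7) gives $F_{nn}>0$, which is impossible at a maximum with $0<x_n<1$. $\blacksquare$

For $j=0,1,\dots,n$, write $p=j/n$ and $q=1-p$, and put
$$y^{(j)}=(\underbrace{q,\dots,q}_{j},\underbrace{-p,\dots,-p}_{n-j}).\tag{2.8}$$
These are the deviations of $j$ ones and $n-j$ zeros. In particular, $y^{(0)}=y^{(n)}=0$.

**Theorem 2.3.** *Let $g$ be a complex polynomial of degree at most $n$. Suppose that $g''$ is zero, or that its zeros all lie in the closed upper half-plane or all in the closed lower half-plane. For $m\le x_i\le M$,*
$$G(y_1,\dots,y_n)\in\operatorname{conv}\left\{G\big((M-m)y^{(j)}\big):0\le j\le n\right\}.\tag{2.9}$$

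**Proof.** By translation and scaling, assume $m=0$ and $M=1$.

First let $g$ be admissible. Since $-g$ is also admissible, it is enough to show that $F$ attains its maximum over $[0,1]^n$ at a vertex. This property passes to limits, so we may take $g$ strictly admissible.

Among the maximizers, choose $x$ with the largest variance. If $x$ is constant, then $F(x)=F(0)$. If $\nabla F(x)\ne0$, Lemma 2.2 applies. So suppose that $x$ is neither constant nor a vertex, and that $\nabla F(x)=0$. All the $G_i$ are then equal, and (2.2) gives
$$G_{ij}=0\quad\text{whenever }x_i\ne x_j .$$

Suppose three coordinates $x_i,x_j,x_k$ are distinct. Then $G_{ij}=G_{ik}=0$, and (2.2) gives $G_{ijk}=0$. For $n\ge4$ this contradicts the strict form of (2.3). For $n=3$ it contradicts $\deg g=3$.

Thus $x$ takes exactly two values, and they differ by less than $1$. Translate $x$ into the open cube, which changes neither $F$ nor the variance. Choose $x_i>x_j$. Since $G_i=G_j$ and $G_{ij}=0$, the function $F$ is constant along $(x_i+\varepsilon,\,x_j-\varepsilon)$. The variance increases for $\varepsilon>0$, contrary to the choice of $x$. This proves (2.9) for admissible $g$.

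In the general case, let $g_\theta$ be obtained from $e^{i\theta}g$ by taking the real part of each coefficient. We check that $g_\theta$ is admissible by the Hermite–Biehler argument. Put $h=e^{i\theta}g''$ and $h^*(z)=\overline{h(\bar z)}$, so that $2g_\theta''=h+h^*$. If $h$ is zero or has only real zeros, then $h+h^*$ is a constant multiple of $h$. Otherwise, comparison of the linear factors shows that $|h(z)|\ne|h^*(z)|$ for non-real $z$, so $h+h^*$ has only real zeros.

The first part now gives
$$\operatorname{Re}\big(e^{i\theta}G(y)\big)\le\max_j\operatorname{Re}\big(e^{i\theta}G(y^{(j)})\big)$$
for every real $\theta$. This is (2.9). $\blacksquare$

**Remark.** For all large even $n$, the hypothesis on $g''$ cannot be omitted. Suppose, on the contrary, that (2.9) holds for every real $g$, for infinitely many even $n$. In $[0,1]$, take half the $x_i$ equal to $1/6$ and half equal to $5/6$. The separation theorem gives weights $\nu_j\ge0$ with sum $1$ such that, for $-1<z<1$,
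$$\left(1-\frac{z^2}{9}\right)^{n/2}=\sum_j\nu_je^{nU(j/n,z)},\qquad U(p,z)=p\log(1+qz)+q\log(1-pz).$$
Here
$$U(p,z)=-\tfrac12pqz^2+\tfrac13pq(q-p)z^3+\cdots,$$
so the weighted mean of $pq$ is $1/9$. Hence some $j$ has $\nu_j\ge n^{-2}$ and $pq\le1/9+o(1)$. Keeping only that term and passing to a subsequence, we obtain $p$ with $pq\le1/9$ and $U(p,z)\le\frac12\log(1-z^2/9)$ on $(-1,1)$. The quadratic terms force $pq=1/9$. The cubic terms then force $p=q$, a contradiction.

Write $[z^k]$ for the coefficient of $z^k$, and define
$$K_k(j)=e_k(y^{(j)})=[z^k](1+qz)^j(1-pz)^{n-j},\qquad p=\frac jn .\tag{2.10}$$
This is a Krawtchouk polynomial evaluated at the mean of its binomial weight.

**Corollary 2.4.** *For $2\le k\le n$ and $m\le x_i\le M$,*
$$\min_{0\le j\le n}K_k(j)\le\frac{e_k}{(M-m)^k}\le\max_{0\le j\le n}K_k(j).\tag{2.11}$$
*Both bounds are attained. A non-zero bound is attained only if every $x_i$ is $m$ or $M$.*

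**Proof.** Apply Theorem 2.3 to $g(t)=\binom nkt^k$. The value $K_k(j)$ occurs when $j$ of the numbers equal $M$ and the others equal $m$.

For the last assertion, take $[m,M]=[0,1]$ and $F=\pm e_k$. At a maximum with $F(x)\neq0$, Euler's identity $\sum x_iF_i=kF$ shows that $\nabla F(x)\ne0$. Lemma 2.2 applies. $\blacksquare$

For $k=4$ we obtain two sharp inequalities for the fourth central moment.

**Corollary 2.5.** *Let $n\ge4$, $m\le x_i\le M$ and $\tau=\lfloor n^2/4\rfloor/n^2$. Then*
$$-\frac{(n-1)(n-2)(n-3)}{n^4}\le\frac{nm_2^2-2m_4}{(M-m)^4}\le\tau\big((n+6)\tau-2\big).\tag{2.12}$$

**Proof.** For $y^{(j)}$ we have $m_2=pq$ and $m_4=pq(1-3pq)$. So (1.2) gives
$$\frac8nK_4(j)=pq\big((n+6)pq-2\big).$$
For $j=1$ and $j=n-1$, this is the left side of (2.12). For $2\le j\le n-2$, it is positive and increases with $pq$. Now use (2.11). $\blacksquare$

To estimate $K_k(j)$ for all $k$, we need a monotonicity property.

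**Lemma 2.6.** *Let $l\ge0$ be an integer, and let $r=0$ or $r\ge2$. Put*
$$J(v)=\int_0^{\pi/2}\sin^l\theta\,(1-v\sin^2\theta)^{r/2}\,d\theta .$$
*Then $v^{l+1}J(v)$ is non-decreasing on $[0,1]$.*

**Proof.** The case $r=0$ is clear. Let $r\ge2$ and $0<v<1$. Put $D=1-v\sin^2\theta$ and
$$\Psi(\theta)=\int_0^\theta\sin^lt\,dt,\qquad\Theta(\theta)=\cos\theta\left(\sin^{l+1}\theta-(l+1)\Psi(\theta)\cos\theta\right).$$
Since $\Psi(\theta)\cos\theta\le\int_0^\theta\sin^lt\cos t\,dt$, we have $\Theta\ge0$ on $[0,\pi/2]$. Further, $\Theta$ vanishes at both ends, and
$$\Theta'=2(l+1)\Psi\sin\theta\cos\theta-\sin^{l+2}\theta .$$
Integration by parts in $J=\int\Psi'D^{r/2}\,d\theta$ gives
$$(l+1)J+vJ'=(l+1)\Psi(\pi/2)(1-v)^{r/2}+\frac{rv}{2}\int_0^{\pi/2}\Theta'D^{r/2-1}\,d\theta .$$
The last integral equals $-\int\Theta\,d(D^{r/2-1})$. It is non-negative because $D^{r/2-1}$ is non-increasing in $\theta$. $\blacksquare$

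**Theorem 2.7.** *For $2\le k\le n$ and $m\le x_i\le M$,*
$$|e_k|\le\binom{n/2}{k/2}\left(\frac{M-m}{2}\right)^k.\tag{2.13}$$
*Equality holds if and only if $n$ and $k$ are even, half the $x_i$ equal $m$, and half equal $M$.*

**Proof.** By Corollary 2.4, we need only bound $K_k(j)$ for $1\le j\le n-1$. Differentiating the generating function in (2.10) gives
$$kK_k(j)=-npq\,[z^{k-2}](1+qz)^{j-1}(1-pz)^{n-j-1}.$$
We use the classical duality of Krawtchouk polynomials. Compare the coefficients of $\omega^{j-1}z^{k-2}$ in
$$\big(p\omega(1+qz)+q(1-pz)\big)^{n-2}=\big(q+p\omega+pqz(\omega-1)\big)^{n-2}.$$
Put $W(j)=\binom njp^jq^{n-j}$, so that $\binom{n-2}{j-1}p^{j-1}q^{n-j-1}=\frac n{n-1}W(j)$. We obtain
$$K_k(j)=-\frac{k-1}{n}\binom nk\frac{(pq)^{k-1}}{W(j)}\,[\omega^{j-1}](\omega-1)^{k-2}(q+p\omega)^{n-k}.\tag{2.14}$$

Let $v=4pq$. For $\omega=e^{2i\theta}$ we have $|\omega-1|=2|\sin\theta|$ and $|q+p\omega|^2=1-v\sin^2\theta$. Cauchy's formula therefore gives
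$$2^k|K_k(j)|\le\frac{2(k-1)}{\pi n}\binom nk\frac{v^{k-1}J(v)}{W(j)},\tag{2.15}$$
where $J$ is formed with $l=k-2$ and $r=n-k$.

Next, $\log W(j)=\phi(j)+\phi(n-j)-\phi(n)$, where $\phi(t)=t\log t-\log\Gamma(t+1)$. The function $\phi$ is strictly convex, since
$$\phi''(t)=\frac1t-\sum_{i\ge1}\frac1{(t+i)^2}>0.$$
Hence
$$W(j)\ge\frac{n!}{2^n\,\Gamma(\frac n2+1)^2}=\frac{\Gamma(\frac{n+1}2)}{\sqrt\pi\,\Gamma(\frac n2+1)},\tag{2.16}$$
with equality only for $j=n/2$.

Suppose $k\ne n-1$. Lemma 2.6 gives
$$v^{k-1}J(v)\le J(1)=\frac{\Gamma(\frac{k-1}2)\Gamma(\frac{n-k+1}2)}{2\,\Gamma(\frac n2)}.$$
Insert this and (2.16) in (2.15), and use the duplication formula:
$$2^k|K_k(j)|\le\binom nk\frac{\Gamma(\frac{k+1}2)\Gamma(\frac{n-k+1}2)}{\sqrt\pi\,\Gamma(\frac{n+1}2)}=\binom{n/2}{k/2}.\tag{2.17}$$
The inequality is strict unless $j=n/2$.

Now let $k=n-1$, so that $n\ge3$. Put $\xi=|q-p|$. From (2.10), $|K_{n-1}(j)|=n\xi q^{j-1}p^{n-j-1}$. Thus
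$$2^{n-1}|K_{n-1}(j)|=2n\xi(1-\xi^2)^{n/2-1}\left(\frac{1-\xi}{1+\xi}\right)^{n\xi/2}\le2n\xi e^{-(3n-2)\xi^2/2}\le\frac{2n}{\sqrt{e(3n-2)}}.$$
For $n\ge3$ we have $2\pi n<e(3n-2)$, so the last expression is less than $\sqrt{2n/\pi}$. By the log-convexity of $\Gamma$,
$$\sqrt{\frac{2n}{\pi}}\le\frac{2\,\Gamma(\frac n2+1)}{\sqrt\pi\,\Gamma(\frac{n+1}2)}=\binom{n/2}{(n-1)/2}.$$
This proves (2.13) in all cases.

If equality holds, Corollary 2.4 shows that every $x_i$ is $m$ or $M$. The strict inequalities above then give $j=n/2$. Finally, $K_k(n/2)=[z^k](1-z^2/4)^{n/2}$ vanishes for odd $k$ and has modulus $2^{-k}\binom{n/2}{k/2}$ for even $k$. $\blacksquare$

For even $k\le n$, the theorem has a simple statistical form. If $X_1,\dots,X_k$ are drawn without replacement from $x_1,\dots,x_n$, then (2.17) gives
$$\left|E\prod_{i=1}^k(X_i-\bar x)\right|\le\frac{1\cdot3\cdots(k-1)}{(n-1)(n-3)\cdots(n-k+1)}\left(\frac{M-m}{2}\right)^k.\tag{2.18}$$

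## 3. Bounds on the spread of a matrix

Let $A$ be an $n\times n$ complex matrix with real eigenvalues. Its spread, introduced by Mirsky [8], is $\operatorname{spd}(A)=\lambda_{\max}(A)-\lambda_{\min}(A)$. Put $B=A-\frac{\operatorname{tr}A}{n}I$. Wolkowicz and Styan [13] and Sharma et al. [10] give, respectively,
$$\operatorname{spd}(A)^2\ge\frac4n\operatorname{tr}B^2,\qquad\operatorname{spd}(A)^4\ge\frac{12}{n}\operatorname{tr}B^4.\tag{3.1}$$
Let $E_k(B)$ be the sum of the $k\times k$ principal minors of $B$. The first inequality in (3.1) bounds $E_2(B)$, and we extend it to minors of every order.

**Theorem 3.1.** *If the eigenvalues of $A$ are real, then for $2\le k\le n$,*
$$|E_k(B)|\le\max_j|K_k(j)|\,\operatorname{spd}(A)^k\le\binom{n/2}{k/2}\left(\frac{\operatorname{spd}(A)}{2}\right)^k.\tag{3.2}$$
*For $n\ge4$ we also have*
$$\operatorname{spd}(A)^4\ge\frac{n^3\left(2\operatorname{tr}B^4-(\operatorname{tr}B^2)^2\right)}{(n-1)(n-2)(n-3)}.\tag{3.3}$$
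*The first inequality in (3.2) and the inequality (3.3) are sharp.*

**Proof.** We may assume $\operatorname{spd}(A)>0$. The eigenvalues of $B$ are the deviations of those of $A$, so $E_k(B)=e_k$ and $\operatorname{tr}B^r=nm_r$. Apply (2.11), (2.12) and (2.13). An orthogonal projection of suitable rank gives equality in the first part of (3.2). One of rank one gives equality in (3.3). $\blacksquare$

Theorem 2.3 also applies to the expected determinants studied by Marcus, Spielman and Srivastava [7]. Let $dU$ be the Haar probability measure on the unitary group, and let $P_j$ be an orthogonal projection of rank $j$.

**Theorem 3.2.** *Let $A$ be Hermitian, and let the eigenvalues of the $n\times n$ matrix $C$ lie in the closed upper half-plane. Put $B_j=\operatorname{spd}(A)\left(P_j-\frac jnI\right)$. Then*
$$\int\det(C-UBU^*)\,dU\in\operatorname{conv}\left\{\int\det(C-UB_jU^*)\,dU:0\le j\le n\right\}.\tag{3.4}$$

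**Proof.** Consider $\int\det(C-U\operatorname{diag}(y)U^*)\,dU$ as a function of $y$. It is symmetric, by the invariance of $dU$. It is affine in each $y_i$, because $y_i$ multiplies a matrix of rank one. Hence it is the polar form of $g(t)=\det(C-tI)$.

By the Gauss–Lucas theorem, the zeros of $g''$ lie in the closed upper half-plane. Theorem 2.3 now gives (3.4), the case $\operatorname{spd}(A)=0$ being trivial. $\blacksquare$

**Example 1.** Let $A$ have order $10$ and eigenvalues $18,-1,-3,-2,\dots,-2$. Then $\operatorname{spd}(A)=21$, $\operatorname{tr}B^2=362$ and $\operatorname{tr}B^4=105170$. The two bounds in (3.1) give $\operatorname{spd}(A)\ge12.03$ and $\operatorname{spd}(A)\ge18.84$, whereas (3.3) gives $\operatorname{spd}(A)\ge19.91$. The new bounds do not replace (3.1), since for $k\ge3$ the number $E_k(B)$ can vanish when the spread is positive.

## 4. Bounds for the span of a polynomial

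The span $\operatorname{spn}(f)$ of a polynomial with real zeros is the distance between its extreme zeros. A translation brings a monic polynomial to the centred form
$$f(x)=x^n+a_2x^{n-2}+\dots+a_n .\tag{4.1}$$
For $s>0$ and $0\le j\le n$, put
$$f_j(x)=\left(x-\frac{(n-j)s}{n}\right)^j\left(x+\frac{js}{n}\right)^{n-j}.\tag{4.2}$$
Each $f_j$ has the form (4.1), and $f_0=f_n=x^n$.

**Theorem 4.1.** *Let (4.1) have only real zeros and span at most $s$. For every complex $z$ and $0\le r\le n$,*
$$f^{(r)}(z)\in\operatorname{conv}\left\{f_0^{(r)}(z),\dots,f_{n-1}^{(r)}(z)\right\}.\tag{4.3}$$

**Proof.** The zeros $y_1,\dots,y_n$ of $f$ have mean zero. As a function of these zeros, $f^{(r)}(z)$ is symmetric and affine in each. It is therefore the polar form of
$$g(t)=\frac{n!}{(n-r)!}(z-t)^{n-r}.$$
Unless $g''$ is identically zero, its only possible zero is $z$. So Theorem 2.3 applies. $\blacksquare$

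In particular, among these polynomials, the maximum modulus of $f^{(r)}$ on any given compact set is greatest for one of the $f_j$. The weights in (4.3) may depend on $z$ and $r$. By the Remark in Section 2, $f$ itself need not be a convex combination of the $f_j$.

**Theorem 4.2.** *Under the conditions of Theorem 4.1, for $2\le k\le n$,*
$$s^k\min_jK_k(j)\le a_k\le s^k\max_jK_k(j),\tag{4.4}$$
*and both bounds are attained. Moreover,*
$$\operatorname{spn}(f)\ge2\left(|a_k|\Big/\binom{n/2}{k/2}\right)^{1/k}.\tag{4.5}$$
*For $f\ne x^n$, equality holds in (4.5) if and only if $n$ and $k$ are even and $f(x)=(x^2-c^2)^{n/2}$ for some $c>0$.*

**Proof.** We have $a_k=e_k(-y_1,\dots,-y_n)$. Apply Corollary 2.4 and Theorem 2.7 to the numbers $-y_i$. $\blacksquare$

**Example 2.** For $n=s=6$,
$$\begin{aligned}
f_1(x)&=x^6-15x^4-40x^3-45x^2-24x-5,\\
f_2(x)&=x^6-24x^4-32x^3+144x^2+384x+256,\\
f_3(x)&=x^6-27x^4+243x^2-729,
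\end{aligned}$$
and $f_{6-j}(x)=f_j(-x)$. Thus every centred sextic with real zeros and span at most $6$ satisfies the sharp bounds
$$-27\le a_2\le0,\quad|a_3|\le40,\quad-45\le a_4\le243,\quad|a_5|\le384,\quad-729\le a_6\le256 .$$
The extremal multiplicities depend on both the coefficient and its sign.

**Example 3.** The zeros of $f(x)=(x-2)^4(x+1)^8$ have mean $0$ and variance $m_2=2$. Here
$$a_{10}=216>192=\binom65m_2^5 .$$
So half the span cannot be replaced by the standard deviation in (2.13), even when $n$ and $k$ are even.
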